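\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Zl}{Z_{\textnormal{loc}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fk}{\mathcal{F}_\kappa}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Unbiased simulation without smoothness]{Unbiased simulation of
tail probabilities of infinite series from draws alone: a fourth moment
threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

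\begin{document}

\begin{abstract}
Let $S=\sum_{n\ge1}a_nX_n$, where the $X_n$ are independent, have mean
zero, and are accessible only through random draws. Suppose that their
variances lie in $[1,2]$ and their fourth moments are at most a known
number $\kappa$. We construct an unbiased estimator of $P\{S>b\}$ whose
variance is bounded by an absolute constant and which uses $O(\kappa)$
draws on average, uniformly over all square-summable $(a_n)$ and all $b$.
No density is required. The order $\kappa$ is optimal, and no moment of
the estimator above the second can be bounded in the same way. The fourth
moment is necessary for algorithms that see only draws: if a law lacks it,
then for some series and thresholds no algorithm is unbiased, with finite
variance and finite expected cost, throughout a neighbourhood of that law.
For identically distributed increments and $a_n=n^{-\beta}$ with
$1/2<\beta<1$, the critical moment is $2/\beta$, for all but countably
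many $b$. All our bounds concern absolute rather than relative error.
\end{abstract}
\maketitle

\section{Introduction}
\noindent
Let $(X_n:n\ge1)$ be independent zero mean random variables, and consider
the series
\[ S=\sum_{n\ge1}a_nX_n. \]
Hult, Juneja and Murthy \cite{HJM} showed how to estimate $P\{S>b\}$
without bias, in finite expected time, when the $X_n$ are identically
distributed and regularly varying with index $\alpha>2$, and
$\sum_nna_n<\infty$. Their estimator truncates the series at a random
level and evaluates the distribution function of the increments. Its
analysis also uses a smoothness condition that includes a bounded density
\cite[Assumption 3]{HJM}. Increments are often counts, however, or the
output of another simulation. This raises the following question. If
draws of the increments are all that one has, and their law may be
arbitrarily rough, how many draws does an unbiased estimate of $P\{S>b\}$
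require?

The answer is of the order of the kurtosis. Suppose that
$1\le EX_n^2\le2$ and that $EX_n^4\le\kappa$ for a known $\kappa$. For
every square-summable $(a_n)$ and every $b$, Theorem \ref{THM-MAIN}
provides an estimator $Z(b)$ such that, for an absolute constant $C$,
\begin{itemize}
\item[1)] $E[Z(b)]=P\{S>b\}$,
\item[2)] $E[Z^2(b)]\le C$, and
\item[3)] the expected number of draws is at most $C\kappa$.
\end{itemize}
The expected running time is also $O(\kappa)$ if the coefficients can be
looked up at unit cost, as specified in Section \ref{SEC-NOT}. As far as
we know, this is new even for finite sums. The distribution function of a
sum of $M$ lattice variables can thus be estimated without bias from a
number of draws that does not grow with $M$.

We show that the result is sharp in three ways. The product of variance
and expected number of draws cannot be of smaller order than $\kappa$.
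The second moment in 2) cannot be replaced by a higher one. Finally, near
any law with infinite fourth moment, there are series for which no
unbiased algorithm based on draws has finite variance and finite expected
cost. If the law is also discrete and unbounded above, the coefficients
of such a series can decay as fast as one likes. For regularly varying
increments the dividing line is therefore $\alpha=4$.

Removing bias by a randomly chosen level goes back to \cite{McL,RG}, and
is closely related to multilevel simulation \cite{Giles}. Besides
\cite{HJM}, it has been used for heavy-tailed perpetuities in \cite{CRZ},
and for L\'evy processes in \cite{WR}, where a Lipschitz condition on the
distribution functions controls the discontinuous indicator. These three
papers use the law of the increments explicitly and obtain bounded or
vanishing \emph{relative} error for rare events, which we do not attempt.
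The closest statistical work is that of Schick and Wefelmeyer \cite{SW},
who estimate $Eh(S)$ at the root-$n$ rate from a sample of increments,
for smooth $h$ and summable coefficients.

A sum of $M$ random signs shows the difficulty created by roughness. It
has atoms of size $M^{-1/2}$. Contaminating the signs with probability
$1/M$ destroys a fixed fraction of these atoms, and detecting the
contamination takes about $M$ draws. An effect of size $M^{-1/2}$ at cost
$M$ lies exactly on the boundary of what a random level can handle, and
an infinite series may contain such blocks at infinitely many scales. In
fact, for discrete heavy-tailed increments, random truncation as in
\cite{HJM} can fail however fast the coefficients decay (Proposition
\ref{PROP-TRUNC}).

Our estimator randomizes a frequency band instead. The small terms of the
series enter through a product estimator of their characteristic
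function, a relative of the Poisson estimator \cite{BPRF}. The large
terms are refreshed one at a time, which reduces the variance by the
factor that the example above calls for. The costs of the bands are
summable because each band is either damped by the small terms or
improves the anti-concentration available to all later bands. This
dichotomy is in the spirit of Servedio's critical index \cite{Ser} and of
Kesten's two-scale concentration inequality \cite{Kes}.

Section \ref{SEC-NOT} fixes the model, Section \ref{SEC-SIM} constructs
the estimator, and Section \ref{SEC-VAR} analyses it. The lower bounds
are in Section \ref{SEC-LOW}. Section \ref{SEC-EX} finds the critical
moment for $a_n=n^{-\beta}$. One moment computation is deferred to the
appendix.

\section{Notations and problem statement}\label{SEC-NOT}
\noindent
For $\kappa\ge1$, let $\Fk$ be the set of laws of random variables $X$
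with
\[ EX=0,\qquad 1\le EX^2\le2,\qquad EX^4\le\kappa. \]

\begin{assumption}\label{A1}
The $X_n$ are independent, and each has a law in $\Fk$. The laws are
unknown and need not be equal. The number $\kappa$ is known.
\end{assumption}

\begin{assumption}\label{A2}
The coefficients satisfy $a_1\ge a_2\ge\dots\ge0$ and
$\sum_na_n^2<\infty$.
\end{assumption}

\noindent
Any square-summable sequence can be put in this form by reordering the
nonzero terms and absorbing their signs into the $X_n$. Finite sums are
included. Write $S_n=\sum_{l\le n}a_lX_l$ and $r_n=\sum_{l>n}a_l^2$.

A \emph{draw} is a fresh copy of $X_n$, for an index $n$ chosen by the
algorithm. In bounds on running time we charge one unit for a draw, for a
uniform random number, for an arithmetic operation, and for evaluating an
elementary function or the fixed function $\psi_1$ in \eqref{PSI}. We
also charge one unit for reading $a_n$ or $r_n$, and for finding the
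index $n$ with $r_n<u\le r_{n-1}$ for a given $u$. Bounds on the number
of draws do not depend on these conventions. Until the end of Section
\ref{SEC-VAR}, and in the appendix, $C$ denotes absolute constants.

Let $\tilde X$ denote the difference of two independent copies of $X$.
For a law in $\Fk$ we have $E\tilde X^2\ge2$ and $E\tilde X^4\le8\kappa$.
The inequalities
$2\min(y,\kappa)\ge\min(y,2\kappa)\ge y-y^2/(8\kappa)$ for $y\ge0$, and
$\cos y\le1-y^2/2+y^4/24$, then give
\begin{equation}\label{SYM}
E\min(\tilde X^2,\kappa)\ge\tfrac12,\qquad
E\cos(u\tilde X)\le1-\tfrac23u^2\quad\text{for }|u|\le\kappa^{-1/2}.
\end{equation}

Let $Q(Y,h)=\sup_yP\{y\le Y\le y+h\}$ be the concentration function. It
does not increase when an independent variable is added to $Y$. Covering
the line by intervals of length $h$ shows that
\begin{equation}\label{QFACTS}
Q(Y,\ell)\le\Big(1+\frac\ell h\Big)Q(Y,h),\qquad
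\sup_yE\Big[\frac1{1+(Y-y)^2/h^2}\Big]\le CQ(Y,h).
\end{equation}
We use Esseen's form of the Kolmogorov--Rogozin inequality \cite{Ess}.
For independent $Y_1,\dots,Y_n$ and $h>0$,
\begin{equation}\label{ESSEEN}
Q\Big(\sum_lY_l,h\Big)\le
Ch\Big(\sum_lE\min(\tilde Y_l^2,h^2)\Big)^{-1/2}.
\end{equation}

\section{Simulation Methodology}\label{SEC-SIM}
Fix a piecewise polynomial $C^2$ function $\chi$ that equals $1$ on
$[0,1/2]$ and $0$ on $[1,\infty]$. For $0\le T<\infty$ let
\begin{equation}\label{PSI}
\psi_T(x)=\frac12+\frac1\pi\int_0^\infty\chi(t/T)\frac{\sin tx}t\,dt
=\psi_1(Tx).
\end{equation}
In particular $\psi_0=1/2$. Let $\psi_\infty(x)=\mathbb I(x>0)$. For
$x\ne0$, the difference $\psi_\infty(x)-\psi_1(x)$ equals
$\pi^{-1}\int_0^\infty(1-\chi(t))t^{-1}\sin(tx)\,dt$. Integrating by
parts twice, and using that $\psi_1$ is bounded near $0$, we get
\begin{equation}\label{PSIBND}
|\psi_T(x)-\psi_\infty(x)|\le\frac C{1+T^2x^2}.
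\end{equation}

Put $T_{-1}=0$ and, for $k\ge0$,
\[
N_k=2^k\lceil\kappa\rceil,\qquad
T_k=\frac1{\sqrt\kappa\,a_{N_k}}\in(0,\infty],\qquad
\tau_k=\sqrt{r_{N_k}},\qquad R_k=S-S_{N_k}.
\]
Call a level $k\ge0$ \emph{admissible} if $T_{k-1}<\infty$. For such $k$
define
\[
g_k=\psi_{T_k}-\psi_{T_{k-1}},\qquad
\omega_k(x)=\frac1{1+T_{k-1}^2x^2},\qquad D_k=\tau_kT_{k-1}.
\]
Then
\begin{equation}\label{TELE}
P\{S>b\}=\frac12+\sum_{k\text{ admissible}}E[g_k(S-b)].
\end{equation}
Indeed, if $S$ is a finite sum, the right side telescopes to
$E\psi_\infty(S-b)$. Otherwise $T_k\to\infty$, and $S$ has no atoms (let
$h\to0$ and then $n\to\infty$ in \eqref{ESSEEN}). In that case
\eqref{TELE} follows from \eqref{PSIBND} by bounded convergence.

\subsection{Local estimators}
Fix an admissible $k$. To estimate $E[g_k(S-b)]$, we first replace
$x\mapsto E[g_k(x+R_k)]$ by a random function $\Gamma$ that can be
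evaluated at unit cost. We then average $\Gamma$ over dependent copies of
$S_{N_k}-b$.

\subsubsection{Estimator for the remainder $R_k$}
If $\tau_k=0$, take $\Gamma=g_k$. Suppose now that $\tau_k>0$, so that
$T_k<\infty$. Let $U$ be the point of $[T_{k-1},T_k]$ closest to
$1/\tau_k$, and for $s>0$ let
\[
\chi_1(s)=\chi(s/U)-\chi(s/T_{k-1}),\qquad
\chi_2(s)=\chi(s/T_k)-\chi(s/U).
\]
For a $C^2$ function $W$, define
\[
\nu_W(s)=\frac{\chi_1(s)(W(s)-1)+\chi_2(s)W(s)}s,\qquad
\mu_W=\nu_W-T_{k-1}^2\nu_W''.
\]
Both functions vanish outside $[T_{k-1}/2,T_k]$. Let $\varphi$ be the
characteristic function of $R_k$.

\begin{lemma}\label{LEM-INV}
For every real $x$,
\[
E[g_k(x+R_k)]=\psi_U(x)-\psi_{T_{k-1}}(x)
+\frac{\omega_k(x)}\pi\Im\int_0^{T_k}\mu_\varphi(t)e^{\ii tx}\,dt.
\]
\end{lemma}
\begin{proof}
By \eqref{PSI} and Fubini's theorem, the left side equals
\[
\frac1\pi\int_0^{T_k}(\chi_1+\chi_2)(t)\Im[\varphi(t)e^{\ii tx}]\frac{dt}t
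=\psi_U(x)-\psi_{T_{k-1}}(x)
+\frac1\pi\Im\int_0^{T_k}\nu_\varphi(t)e^{\ii tx}\,dt.
\]
Here $\nu_\varphi$ is bounded, because $|\varphi(t)-1|\le\tau_k^2t^2$.
This is the claim when $k=0$. When $k\ge1$, the function $\nu_\varphi$ is
$C^2$ with compact support in $(0,\infty)$. Two integrations by parts
give
$\int\mu_\varphi e^{\ii tx}dt=(1+T_{k-1}^2x^2)\int\nu_\varphi e^{\ii tx}dt$.
\end{proof}

Next we estimate $\varphi$ and its first two derivatives at a given
$t\in(0,T_k]$. Let
\[ \eta(y)=e^{\ii y}-1-\ii y. \]
For $n>N_k$ with $a_n>0$, take independent Poisson variables $J_n$ with
means $\lambda_n=\kappa a_n^2t^2$, and draws $X_{n,1},\dots,X_{n,J_n}$ of
$X_n$. Set
\begin{equation}\label{WDEF}
W(s)=\prod_{n>N_k}f_n(s),\qquad
f_n(s)=1+\frac1{\lambda_n}\sum_{l=1}^{J_n}\eta(a_nsX_{n,l}).
\end{equation}
Derivatives of $W$ are taken in $s$, with the $\lambda_n$ held fixed.
Since $\sum_n\lambda_n=\kappa\tau_k^2t^2$, only finitely many factors
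differ from $1$.

Finally, sample $t$ from the density $q(t)=\tau_ke^{-\tau_kt}$, generate
$W$ given $t$, and let
\begin{equation}\label{GAMMA}
\Gamma(x)=\psi_U(x)-\psi_{T_{k-1}}(x)
+\frac{\omega_k(x)}{\pi q(t)}\Im\big[\mu_W(t)e^{\ii tx}\big].
\end{equation}
If $t>T_k$, then $W$ is not generated and the last term is zero.

\subsubsection{Estimator for the leading terms}
Let $L=\lceil N_k/2\rceil$. Independently of $\Gamma$, take draws
$X_1,\dots,X_{N_k}$ and a second set of draws $X_1',\dots,X_L'$. Define
\begin{equation}\label{ZLOC}
H_j=\sum_{n\le j}a_nX_n'+\sum_{j<n\le N_k}a_nX_n,\qquad
\Zl(k,b)=\frac1L\sum_{j=1}^L\Gamma(H_j-b).
\end{equation}
Each $H_j$ has the law of $S_{N_k}$ and is obtained from $H_{j-1}$ by
changing one term.

\subsection{Simulation of $P\{S>b\}$}
For admissible $k$, let
\[
\rho_k=\min\Big\{1,\ \min_{1\le j\le k-2}(1+D_j)2^{-j/2}\Big\},\qquad
w_k=\sqrt{\rho_ke^{-D_k}},
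\]
with $\rho_k=1$ for $k\le2$. Put $w_k=0$ for the other levels. Algorithm
\ref{ALG} runs level $k$ with probability $p_k=2^{-k-1}w_k$.

\begin{algorithm}[h]
\caption{An unbiased estimator of $P\{S>b\}$}\label{ALG}
\begin{algorithmic}
\State Sample $K$ with $P\{K=k\}=2^{-k-1}$, $k\ge0$, and compute $w_K$
\State With probability $1-w_K$, return $Z(b)=1/2$
\State Otherwise generate $\Gamma$ for level $K$, and then $\Zl(K,b)$ as
in \eqref{ZLOC}
\State Return $Z(b)=1/2+\Zl(K,b)/p_K$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Variance of $Z(b)$}\label{SEC-VAR}

\begin{theorem}\label{THM-MAIN}
There is an absolute constant $C$ such that, under Assumptions \ref{A1}
and \ref{A2}, for every real $b$,
\[ E[Z(b)]=P\{S>b\}\qquad\text{and}\qquad E[Z^2(b)]\le C. \]
The expected number of draws is at most $C\kappa$, and so is the expected
running time in the model of Section \ref{SEC-NOT}.
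\end{theorem}

\noindent
Level $k$ costs $O(2^k\kappa)$. We shall show that its second moment is
$O(2^{-k}w_k^2)$, and that $\sum_kw_k$ is bounded whatever the
coefficients are.

\subsection{Uniform bounds on the local estimators}
The following proposition is proved in the appendix.

\begin{proposition}\label{PROP-W}
Suppose that $\tau_k>0$ and $0<t\le T_k$, and let $v=\tau_k^2t^2$. The
function $W$ in \eqref{WDEF} satisfies $EW^{(i)}(t)=\varphi^{(i)}(t)$ for
$i=0,1,2$. Moreover,
\[
E|W(t)|^2\le e^{-v/3},\qquad E|W(t)-1|^2\le2v,
\]
and $E|t^iW^{(i)}(t)|^2\le Cv(1+v)^3e^{-v/3}$ for $i=1,2$.
\end{proposition}

\subsubsection{Analysis of $\Gamma$}
\begin{lemma}\label{LEM-GAMMA}
For each admissible $k$ there is a random variable $\Lambda$, independent
of the $H_j$, with $E\Lambda^2\le Ce^{-D_k}$ and such that for all $x$,
\[
|\Gamma(x)|\le\Lambda\,\omega_k(x),\qquad E\Gamma(x)=E[g_k(x+R_k)].
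\]
In particular, $E[\Zl(k,b)]=E[g_k(S-b)]$.
\end{lemma}
\begin{proof}
If $\tau_k=0$, then $D_k=0$ and the claim follows from \eqref{PSIBND}.
Let $\tau_k>0$. By \eqref{PSIBND},
$|\psi_U-\psi_{T_{k-1}}|\le C\omega_k$. This difference is zero if
$D_k\ge1$, for then $U=T_{k-1}$. We may therefore take
\[ \Lambda=C\,\mathbb I(D_k<1)+\frac{|\mu_W(t)|}{\pi q(t)}. \]

For $i\le2$, the $i$-th derivatives of $\chi_1(s)/s$ and $\chi_2(s)/s$
are bounded by $Cs^{-1-i}$. Also $T_{k-1}\le2t$ wherever $\mu_W(t)\ne0$.
Hence
\[
|\mu_W(t)|\le\frac Ct\Big(
|W(t)-1|\,\mathbb I(t\in\operatorname{supp}\chi_1)
+|W(t)|\,\mathbb I(t\in\operatorname{supp}\chi_2)
+|tW'(t)|+|t^2W''(t)|\Big).
\]
If $\chi_1\not\equiv0$, then $U>T_{k-1}$, so $U\le1/\tau_k$, and $v\le1$
on the support of $\chi_1$. If $\chi_2\not\equiv0$, then $U<T_k$, so
$U\ge1/\tau_k$, and $v\ge1/4$ on the support of $\chi_2$. Proposition
\ref{PROP-W} now gives, for fixed $t$,
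\[
E|\mu_W(t)|^2\le Ct^{-2}v(1+v)^3e^{-v/3}=C\tau_k^2(1+v)^3e^{-v/3}.
\]
Integrating over $t\ge T_{k-1}/2$ and substituting $y=\tau_kt$, we obtain
\[
E\Big[\frac{|\mu_W(t)|^2}{q^2(t)}\Big]
\le C\int_{D_k/2}^\infty(1+y^2)^3e^{y-y^2/3}\,dy\le Ce^{-D_k}.
\]
This proves the bound on $\Lambda$. For fixed $t$, Proposition
\ref{PROP-W} also gives $E\mu_W(t)=\mu_\varphi(t)$. The formula for
$E\Gamma(x)$ follows from Lemma \ref{LEM-INV}.
\end{proof}

\subsubsection{Analysis of the leading terms}
For admissible $k\ge1$, let $h_k=1/T_{k-1}=\sqrt\kappa\,a_{N_{k-1}}$. By
\eqref{SYM}, $E\min(a_n^2\tilde X_n^2,h_k^2)\ge a_{N_{k-1}}^2/2$ for all
$n\le N_{k-1}$. Thus \eqref{ESSEEN} yields
\begin{equation}\label{BLOCK}
Q\Big(\sum_{n\in I}a_nX_n,\ h_k\Big)\le C\sqrt{\kappa/|I|}
\qquad\text{for nonempty }I\subset\{1,\dots,N_{k-1}\}.
\end{equation}
The next lemma says that such bounds multiply across separated scales.

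\begin{lemma}\label{LEM-Q}
For admissible $k\ge1$, $\ Q(S_{N_k},h_k)\le C2^{-k/2}\rho_k$.
\end{lemma}
\begin{proof}
The bound $C2^{-k/2}$ follows from \eqref{BLOCK}. Now let
$1\le j\le k-2$. Split the indices $N_{k-2}<n\le N_{k-1}$ into two halves
of equal size, and let $B$ and $B'$ be the corresponding parts of $S$.
Put $\ell=h_j+\tau_j=(1+D_j)h_j$. Then $h_k\le\ell$. Both $B$ and $B'$
have second moment at most $2\tau_j^2\le2\ell^2$, and by \eqref{BLOCK}
their concentration functions at $h_k$ are at most $C2^{-k/2}$.

We claim that for all $z$,
\[
P\{z\le B+B'\le z+h_k\}\le\frac{C2^{-k/2}}{1+z^2/\ell^2}.
\]
For $|z|<2\ell$ this follows from the bound on $Q(B,h_k)$. For
$|z|\ge2\ell$, the event forces one of $|B|$, $|B'|$ to be at least
$|z|/4$. Apply Chebyshev's inequality to that variable and, conditionally
on it, the concentration bound to the other. This proves the claim.

The variable $S_{N_{j-1}}$ is independent of $(B,B')$. Take
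$z=y-S_{N_{j-1}}$, average, and use \eqref{QFACTS} and then \eqref{BLOCK}
at level $j$. This gives
\[
Q(S_{N_k},h_k)\le Q(S_{N_{j-1}}+B+B',h_k)
\le C2^{-k/2}Q(S_{N_{j-1}},\ell)\le C2^{-k/2}(1+D_j)2^{-j/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{LEM-LOC}
For admissible $k$, $\ E[\Zl^2(k,b)]\le C2^{-k}w_k^2$.
\end{lemma}
\begin{proof}
For $k=0$ this follows from Lemma \ref{LEM-GAMMA}. Let $k\ge1$, so that
$L=N_{k-1}$, and write $\xi_j=\omega_k(H_j-b)\in[0,1]$. By
\eqref{QFACTS} and Lemma \ref{LEM-Q}, $E\xi_j\le C2^{-k/2}\rho_k$.

For $i<j$, condition on $X_1,\dots,X_{N_k}$ and $X_1',\dots,X_i'$. This
fixes $\xi_i$, while $H_j$ becomes a constant plus
$\sum_{i<n\le j}a_nX_n'$. By \eqref{QFACTS} and \eqref{BLOCK},
$E[\xi_i\xi_j]\le C\sqrt{\kappa/(j-i)}\,E\xi_i$. Summing over pairs, and
using $E\xi_i^2\le E\xi_i$ on the diagonal, we get
\[
E\Big[\Big(\frac1L\sum_{j\le L}\xi_j\Big)^2\Big]
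\le C\sqrt{\kappa/L}\;2^{-k/2}\rho_k\le C2^{-k}\rho_k.
\]
Since $|\Zl(k,b)|\le\Lambda L^{-1}\sum_j\xi_j$, Lemma \ref{LEM-GAMMA}
completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{THM-MAIN}}
We first show that
\begin{equation}\label{SUMW}
\sum_kw_k\le C.
\end{equation}
A level with $D_k>k$ has $w_k\le e^{-k/2}$. List the remaining admissible
levels $k\ge1$ as $k_1<k_2<\cdots$. For $i\ge3$ we may take $j=k_{i-2}$
in the definition of $\rho_{k_i}$, which gives
$w_{k_i}\le(1+k_{i-2})^{1/2}2^{-k_{i-2}/4}$. Since every $w_k$ is at most
$1$,
\[
\sum_kw_k\le3+\sum_{k\ge1}e^{-k/2}+\sum_{j\ge1}(1+j)^{1/2}2^{-j/4}.
\]

By Lemma \ref{LEM-LOC} and \eqref{SUMW}, with sums over admissible
levels,
\[
E\big[(Z(b)-\tfrac12)^2\big]=\sum_k\frac{E[\Zl^2(k,b)]}{2^{-k-1}w_k}
\le C\sum_kw_k\le C.
\]
In particular $Z(b)$ is integrable, and its mean is
$\frac12+\sum_kE[\Zl(k,b)]$. This equals $P\{S>b\}$ by Lemma
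\ref{LEM-GAMMA} and \eqref{TELE}.

It remains to bound the cost. To generate the $J_n$, run a Poisson
process of rate $\kappa t^2$ through $(0,\tau_k^2]$ and credit each point
in $(r_n,r_{n-1}]$ to $J_n$. Points with the same index are consecutive,
so $W(t)$, $W'(t)$ and $W''(t)$ can be accumulated at constant cost per
point. The expected number of points is at most
$\kappa\tau_k^2E[t^2]=2\kappa$. After that, each evaluation of $\Gamma$
has constant cost, and \eqref{ZLOC} costs $O(N_k)$. Computing $w_k$ costs
$O(k+1)$. The expected total is therefore at most
\[ C\sum_k2^{-k-1}\big(k+1+w_k2^k\kappa\big)\le C\kappa, \]
by \eqref{SUMW}. \hfill$\Box$

\subsection{A note on computational complexity}
Averaging independent runs gives root mean square error $\epsilon$ at
expected cost $O(\kappa\epsilon^{-2})$. There is no logarithmic factor,
and no dependence on $(a_n)$ or $b$. We have not tried to optimize the
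constants.

\begin{remark}\label{REM-IS}
The fourth moment was used only through \eqref{SYM} and in the last term
of \eqref{CIJ} in the appendix. Suppose that the $X_n$ have a common zero
mean law $F$ with variance in $[1,2]$, and that we can also draw from a
law $F^*$ with a known likelihood ratio $\zeta=dF/dF^*$ satisfying
$E_F[X^4\zeta(X)]<\infty$. An example is $F^*(dx)\propto(1+x^2)F(dx)$. In
\eqref{WDEF}, draw $X_{n,l}$ from $F^*$ and multiply its term by
$\zeta(X_{n,l})$. Then Theorem \ref{THM-MAIN} holds, with the same proof,
for any $\kappa\ge1$ so large that \eqref{SYM} holds and
$E_F[X^4\zeta(X)]\le\kappa$. The moment thresholds below are therefore
limits on what can be learned from draws of $F$ alone.
\end{remark}

\section{Lower bounds}\label{SEC-LOW}
From now on the $X_n$ have a common law, and we count only draws. An
\emph{algorithm} may depend on $(a_n)$ and $b$ and may use its own random
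numbers. It reads draws one at a time, stops after $\cN$ of them, and
returns $Z$. We write $\bar\Phi$ for the standard normal tail and
$\sigma^2(G)$ for the variance of a law $G$.

We need a standard form of the sequential information inequality
(compare \cite{Wol}). Suppose that $\log(dG/dG')$ is bounded and that
$E\cN<\infty$ under both $G$ and $G'$. Then for every constant $z$,
\begin{equation}\label{INFO}
|E_GZ-E_{G'}Z|\le
\Big(\sqrt{E_G(Z-z)^2}+\sqrt{E_{G'}(Z-z)^2}\Big)\sqrt{E_G[\cN]\KL(G,G')},
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. To see this, let $p$ and
$p'$ be the densities of the whole run under the two laws. Factor
$p-p'=(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$ and apply the
Cauchy--Schwarz inequality. Then use
$\int(\sqrt p-\sqrt{p'})^2\le\KL(p,p')$, and
$\KL(p,p')=E_G[\cN]\KL(G,G')$ by Wald's identity.

\subsection{Optimality of the bounds in Theorem \ref{THM-MAIN}}
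\begin{theorem}\label{THM-SHARP}
Consider algorithms that are unbiased for $P\{S>b\}$ under every law in
$\Fk$, and let $\bar n=\sup_{\Fk}E\cN$.
\begin{itemize}
\item[(a)] For $\kappa\ge8$ there are a finite sum $S$ and a threshold
$b$ such that every such algorithm has
$\bar n\cdot\sup_{\Fk}\Var Z\ge\kappa/2500$.
\item[(b)] Let $\kappa\ge2$, $b=0$ and $S=X_1+\dots+X_M$ with $M$ even.
There is an absolute $c>0$ such that, for $2<p\le\infty$, every such
algorithm has $\bar n^{1-1/p}\sup_{\Fk}\|Z\|_p\ge cM^{1/2-1/p}$. In
particular, sampling $S$ exactly takes at least of order $\sqrt M$
expected draws in the worst case.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that the suprema are finite.

(a) For $2/\kappa\le u\le4/\kappa$, let $G^u$ put mass $u/2$ at each of
$\pm\sqrt{\kappa/2}$ and the rest at $0$. Then $G^u\in\Fk$, and its
variance is $u\kappa/2$. Let $S=M^{-1/2}(X_1+\dots+X_M)$ and $b=1$. The
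function $\theta(u)=P_{G^u}\{S>1\}$ is a polynomial. As $M\to\infty$,
\[
\theta(4/\kappa)-\theta(2/\kappa)\to\bar\Phi(2^{-1/2})-\bar\Phi(1)>0.08.
\]
So for large $M$ there is a $u$ with $\theta'(u)\ge0.04\kappa$. Also
$\KL(G^u,G^{u'})\le(u-u')^2/(u'(1-u'))\le\kappa(u-u')^2$. Apply
\eqref{INFO} with $z=\theta(u)$, divide by $|u-u'|$, and let $u'\to u$.
This gives $0.04\kappa\le2(\kappa\bar n\sup\Var Z)^{1/2}$.

(b) Let $G$ be the law of a random sign. Obtain $G'$ by replacing the
sign, with probability $1/M$, by a uniform variable on
$[-\sqrt3,\sqrt3]$. Both laws are symmetric and belong to $\Fk$. The
probability of $\{S=0\}$ is $\binom M{M/2}2^{-M}$ under $G$, and it is
smaller by the factor $(1-1/M)^M$ under $G'$. Hence the two values of
$P\{S>0\}$ differ by at least $cM^{-1/2}$. Couple the two runs through
the replacement just described. They agree outside an event of
probability at most $\bar n/M$. H\"older's inequality gives
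$cM^{-1/2}\le2\sup\|Z\|_p\,(\bar n/M)^{1-1/p}$.
\end{proof}

\subsection{Necessity of the fourth moment}
A constant is an unbiased estimator under a single law, so we must ask
for unbiasedness in a neighbourhood. Let $F$ have mean zero and finite
positive variance. Let $\cH_F$ be the space of continuous functions $h$
that vanish at infinity and satisfy $\int h\,dF=\int xh\,dF=0$. With the
supremum norm it is a separable Banach space. For $\|h\|_\infty<1/2$, the
law $F_h=(1+h)F$ has mean zero, and it has the same atoms and the same
tail asymptotics as $F$.

Say that $P\{S>b\}$ is \emph{estimable near $F$} if there are $\delta>0$
and one algorithm that is unbiased, with $EZ^2<\infty$ and $E\cN<\infty$,
under every $F_h$ with $\|h\|_\infty<\delta$. No uniformity in $h$ is
required.

\begin{theorem}\label{THM-FOUR}
Let $F$ have mean zero and finite positive variance.
\begin{itemize}
\item[(a)] If $E_FX^4<\infty$, then $P\{S>b\}$ is estimable near $F$ for
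every square-summable $(a_n)$ and every $b$.
\item[(b)] If $E_FX^4=\infty$, there is a positive square-summable
$(a_n)$ such that $P\{S>b\}$ is estimable near $F$ for no rational $b>0$.
\item[(c)] If in addition $F$ is discrete and unbounded above, then for
any prescribed positive sequence $(\epsilon_n)$, the sequence in
\textnormal{(b)} can be chosen with $a_n<\epsilon_n$ for all $n$.
\end{itemize}
\end{theorem}

Call a functional $\theta$ \emph{steep at $G$} if, for every integer
$j\ge2$, there is a $g\in\cH_G$ with
\begin{equation}\label{STEEP}
\|g\|_\infty<1/j\qquad\text{and}\qquad
|\theta(G_g)-\theta(G)|>j\|g\|_{L^2(G)}.
\end{equation}
Fix a countable dense subset of $\{h\in\cH_F:\|h\|_\infty<1/2\}$, and let
$\mathcal D$ be the corresponding set of laws $F_h$.

\begin{lemma}\label{LEM-STEEP}
\textnormal{(i)} If $\theta(G)=P_G\{S>b\}$ is steep at every
$G\in\mathcal D$, then it is not estimable near $F$.

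\textnormal{(ii)} Let $G\in\mathcal D$, and let $\Psi\notin L^2(G)$ be
locally bounded. Suppose that a functional $\theta$ satisfies
$\frac d{d\epsilon}\theta(G_{\epsilon g})|_{\epsilon=0}=\int\Psi g\,dG$
for all compactly supported $g\in\cH_G$. Then $\theta$ is steep at $G$.
\end{lemma}
\begin{proof}
(i) Suppose that an algorithm exists, and denote its draws by $X^{(l)}$.
The function
\[
h\mapsto E_{F_h}[Z^2+\cN]
=\sum_nE_F\Big[(Z^2+n)\prod_{l\le n}(1+h(X^{(l)}));\ \cN=n\Big]
\]
is finite on a ball, and lower semicontinuous by Fatou's lemma. By
Baire's theorem it is bounded by some $B$ on a smaller open ball. Choose
$h$ in that ball with $G=F_h\in\mathcal D$. For $g\in\cH_G$ we have
$G_g=F_{h+g+hg}$, and $h+g+hg$ lies in the same ball when $\|g\|_\infty$
is small. Moreover
$\KL(G,G_g)=-\int\log(1+g)\,dG\le\|g\|_{L^2(G)}^2$. By \eqref{INFO},
$|\theta(G_g)-\theta(G)|\le2B\|g\|_{L^2(G)}$, which contradicts
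steepness.

(ii) If $\theta$ is not steep, there is a $j$ such that
$|\int\Psi g\,dG|\le j\|g\|_{L^2(G)}$ for all compactly supported
$g\in\cH_G$. Since $G$ is not a point mass, we can choose
$e_0,e_1\in C_c(\mathbb R)$ with $\int x^ie_l\,dG=\mathbb I(i=l)$ for
$i,l\in\{0,1\}$. Given $f\in C_c(\mathbb R)$, apply the bound to
$g=f-e_0\int f\,dG-e_1\int xf\,dG$. Both integrals here are
$O(\|f\|_{L^2(G)})$, and hence so is $\int\Psi f\,dG$. This forces
$\Psi\in L^2(G)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-FOUR}]
For (a), rescale so that $\sigma^2(F)=3/2$. All $F_h$ with
$\|h\|_\infty<1/3$ then lie in one class $\Fk$, and Theorem
\ref{THM-MAIN} applies.

For (b) and (c), let
$\cA=\{a\in\ell^2:0<a_n<\epsilon_n\text{ for all }n\}$, with
$\epsilon_n=\infty$ in case (b). This is a nonempty $G_\delta$ subset of
$\ell^2$, and so a Baire space. For $a\in\cA$ the sum $S$ has no atoms.
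Therefore $a\mapsto P\{S>b\}$ is continuous on $\cA$ under each law that
we consider.

Fix $G\in\mathcal D$, a rational $b>0$ and $j\ge2$. By continuity, the
set $O$ of those $a\in\cA$ for which \eqref{STEEP} holds for some $g$ is
open. It suffices to show that $O$ is dense. The countably many sets $O$
then have a common point, and Lemma \ref{LEM-STEEP}(i) applies to it.

Let $V\subset\cA$ be open and nonempty. We shall find sequences $a^M$,
lying in $V$ for large $M$, along which
$P_{G'}\{S>b\}\to\theta_*(G')$ for every $G'=G_g$, where $\theta_*$ is
steep at $G$. A function $g$ satisfying \eqref{STEEP} for $\theta_*$ then
shows that $a^M\in O$ for large $M$.

\emph{Case} (b). Take $a\in V$ and a large $m$, and put
$H=\sum_{n\le m}a_nX_n$. Let $a^M$ consist of $a_1,\dots,a_m$, then $M$
terms equal to $s/\sqrt M$, and then a positive tail of norm at most
$s/M$. For all sufficiently small $s>0$ these sequences lie in $V$. By
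the central limit theorem,
\[
\theta_*(G')=E_{G'}\bar\Phi\Big(\frac{b-H}{s\,\sigma(G')}\Big).
\]
The function $\gamma(r)=E_G\bar\Phi((b-H)/r)$ is real analytic for $r>0$,
because $\bar\Phi(y/r)$ is bounded for real $y$ and $|\arg r|<\pi/8$. It
is not constant, because $r(\frac12-\gamma(r))\to b/\sqrt{2\pi}$ as
$r\to\infty$. We may thus choose $s$ with $\gamma'(s\sigma(G))\ne0$.

Under $G_{\epsilon g}$ the variance is
$\sigma^2(G)+\epsilon\int x^2g\,dG$, and the law of $(X_1,\dots,X_m)$ is
multiplied by $\prod_{n\le m}(1+\epsilon g(X_n))$. So $\theta_*$ has a
derivative as in Lemma \ref{LEM-STEEP}(ii), in which $\Psi(x)$ is a
nonzero multiple of $x^2$ plus a bounded function. Since
$E_GX^4=\infty$, the functional $\theta_*$ is steep at $G$.

\emph{Case} (c). Take $a\in V$ and a large $m$. Let $x_0<0<x_1$ be atoms
of $F$, and replace $a_m$ by $(b-x_0\sum_{n<m}a_n)/x_1$. This number is
positive, and it is as small as we wish when $x_1$ is large. Now
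$H=\sum_{n\le m}a_nX_n$ has an atom at $b$, and every member of $\cA$
close enough to $(a_1,\dots,a_m,0,\dots)$ lies in $V$.

Fix $y>0$. Let $a^M$ consist of $(1-ys/b)a_n$ for $n\le m$, then $M$
terms equal to $s/\sqrt M$, and then a positive tail of norm at most
$s/M$. This time $s=s_M\to0$, with $s_M$ and the tail so small that
$a^M\in\cA$. Then
\begin{equation}\label{ATOM}
S-b=(1-ys/b)(H-b)+s(Y_M-y),
\end{equation}
where $Y_M$ is independent of $H$ and, under $G'$, converges in law to a
centred normal variable with variance $\sigma^2(G')$. Consequently
\begin{equation}\label{LIMIT}
\theta_*(G')=P_{G'}\{H>b\}+P_{G'}\{H=b\}\,\bar\Phi\big(y/\sigma(G')\big).
\end{equation}
Again $\Psi(x)$ is a nonzero multiple of $x^2$ plus a bounded function,
so $\theta_*$ is steep at $G$.
\end{proof}

\subsection{Failure of random truncation}
The next result holds however many moments $F$ has, and it allows the
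estimator to know $F$. A \emph{truncation scheme} consists of integers
$0=n_0<n_1<\cdots$, a random level $K$ with $P\{K=k\}=p_k>0$ for
$k\ge1$, and variables $Y_k$ independent of $K$ with means
\[ \Delta_k=P\{S_{n_k}>b\}-P\{S_{n_{k-1}}>b\}. \]
It returns $Z=Y_K/p_K$.

\begin{proposition}\label{PROP-TRUNC}
Let $F$ be discrete and unbounded above, with mean zero and finite
variance. For any positive $(\epsilon_n)$ there is a square-summable
sequence with $0<a_n<\epsilon_n$ such that, for every rational $b>0$,
every truncation scheme has $E[Z^2]\,E[n_K]=\infty$.
\end{proposition}
\begin{proof}
Fix $b$. For $a\in\cA$ and $l\ge0$, let
\[
d_l(a)=\max\big\{0,\ P\{S_l>b\}-P\{S>b\},\ P\{S>b\}-P\{S_l\ge b\}\big\}.
\]
Then $d_l\le|P\{S>b\}-P\{S_l>b\}|$, and $d_l$ is lower semicontinuous by
the portmanteau theorem. Hence the set where
$\sup_n\sqrt n\min_{l\le n}d_l>j$ is open for every $j$.

To see that it is dense, use the sequences $a^M$ of case (c). The
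analogue of \eqref{ATOM} for $S_l$ shows that, for fixed $l$, both
$P\{S_l>b\}$ and $P\{S_l\ge b\}$ tend to
$P\{\sum_{n\le l\wedge m}a_nX_n>b\}$ as $M\to\infty$. Choose $y$ so that
$\theta_*(F)$ in \eqref{LIMIT} is at a distance $\delta>0$ from these
$m+1$ numbers. Then choose $n$ with $\delta\sqrt n>j$, and finally take
$M$ large.

By Baire's theorem, some $a\in\cA$ has
$\sup_n\sqrt n\min_{l\le n}d_l=\infty$ for all rational $b>0$. Given $n$,
let $i$ be the largest index with $n_i\le n$. By the Cauchy--Schwarz
inequality,
\[
\sqrt{E[Z^2]E[n_K]}\ge\sum_k|\Delta_k|\sqrt{n_k}
\ge\sqrt n\,\Big|\sum_{k>i}\Delta_k\Big|\ge\sqrt n\min_{l\le n}d_l.
\qedhere
\]
\end{proof}

With $\epsilon_n=2^{-n}$ these coefficients satisfy the assumption of
\cite{HJM}, whose random level then has finite mean. So the smoothness
assumption made there cannot be dropped, whichever unbiased local
estimators are used.

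\section{An example with long memory}\label{SEC-EX}
A particular sequence may need fewer than four moments. For power law
coefficients the requirement can be found exactly.

\begin{theorem}\label{THM-POWER}
Let $a_n=n^{-\beta}$ with $1/2<\beta<1$, and consider laws $F$ with mean
zero and finite positive variance.
\begin{itemize}
\item[(a)] For each $b$ there is one algorithm that is unbiased, with
$EZ^2<\infty$ and $E\cN<\infty$, under every such $F$ with
$E|X|^{2/\beta}<\infty$.
\item[(b)] If $E_F|X|^{2/\beta}=\infty$, then $P\{S>b\}$ is estimable
near $F$ for at most countably many $b$.
\end{itemize}
\end{theorem}

\noindent
When $|X|$ is regularly varying with index $\alpha>2$, the transition is
thus at $\alpha\beta=2$. The reason is that one value $x$ has a total
influence of order $|x|^{1/\beta}$ on the series. The same growth rate
underlies the stable limit theorems of Surgailis \cite{Sur}.

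\begin{proof}
Constants may now depend on $\beta$, $b$ and the law. Let $\varphi_n$ and
$\varphi$ be the characteristic functions of $a_nX_n$ and $S$. We have
$1-E\cos(u\tilde X)\ge cu^2$ for small $u$, and
$|\eta(y)|\le2\min(|y|,y^2)$. Comparing sums with integrals gives, for
$t\ge0$,
\begin{equation}\label{POW}
\sum_n(1-|\varphi_n(t)|^2)\ge ct^{1/\beta}-C,\qquad
A(y):=\sum_n|\eta(a_ny)|\le C|y|^{1/\beta}.
\end{equation}
In particular $|\varphi(t)|\le Ce^{-ct^{1/\beta}}$, and Fourier inversion
gives
\begin{equation}\label{GP}
P\{S>b\}=\frac12+\frac1\pi\int_0^\infty
\Im[e^{-\ii tb}\varphi(t)]\frac{dt}t.
\end{equation}

(a) Sample a standard exponential $t$, put $\lambda=1+t^{2/\beta}$, and
take a Poisson number of draws with mean $\lambda$. Thus $E\cN<\infty$.
Assign each nonzero draw $x$ to an index $n$, chosen with probability
$\pi_n(x)=|\eta(a_ntx)|/A(tx)$. Let
\[
f_n=1+\sum_{x\text{ assigned to }n}\frac{\eta(a_ntx)}{\lambda\pi_n(x)},
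\qquad W=\prod_nf_n,\qquad
Z=\frac12+\frac{\Im[e^{-\ii tb}W]}{\pi te^{-t}}.
\]
Fix $t$. By Poisson marking the $f_n$ are independent, with
$Ef_n=\varphi_n(t)$ and $E|f_n|^2=|\varphi_n(t)|^2+v_n$, where
$v_n=\lambda^{-1}E[|\eta(a_ntX)|A(tX)]$. By \eqref{POW},
\[ \sum_nv_n=\lambda^{-1}E[A^2(tX)]\le C\min(1,t^{2/\beta}). \]
The partial products are bounded in $L^2$ and eventually equal $W$, so
$EW=\varphi(t)$. Using $y\le e^{y-1}$ and \eqref{POW}, we also get
$E|W|^2\le Ce^{-ct^{1/\beta}}$. For $t\le1$,
\[
E|W-\varphi(t)|^2\le\prod_n(1+v_n)-1\le Ct^2,\qquad
|\Im[e^{-\ii tb}\varphi(t)]|\le tE|S-b|.
\]
Since $1/\beta>1$, these bounds give $EZ^2<\infty$. By \eqref{GP}, $Z$ is
unbiased.

(b) Fix $G\in\mathcal D$ and a compactly supported $g\in\cH_G$. Passing
from $G$ to $G_{\epsilon g}$ adds $\epsilon E_G[g(X)\eta(a_ntX)]$ to
$\varphi_n(t)$. If $\|\epsilon g\|_\infty<1/2$, it reduces
$1-|\varphi_n(t)|^2=E[1-\cos(a_nt\tilde X)]$ by a factor of at most $4$.
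So the products $\varphi^{(-n)}=\prod_{l\ne n}\varphi_l$ are bounded by
$Ce^{-ct^{1/\beta}}$, uniformly in $n$ and $\epsilon$. Together with the
bound on $A$, this allows us to differentiate \eqref{GP} under the
integral. The derivative at $\epsilon=0$ is $\int\Psi g\,dG$, where
\[
\Psi(x)=\frac1\pi\Im\int_0^\infty e^{-\ii tb}
\sum_n\varphi^{(-n)}(t)\,\eta(a_ntx)\frac{dt}t,\qquad
|\Psi(x)|\le C|x|^{1/\beta}.
\]

Let $\gamma_\pm=\int_0^\infty\eta(\pm z^{-\beta})\,dz$. These numbers are
nonzero, since their real parts are negative. We have
$\varphi^{(-n)}(t)\to\varphi(t)$ as $n\to\infty$. Treat the sum over $n$
as a Riemann sum with mesh $|tx|^{-1/\beta}$. Dominated convergence gives
\[
\lim_{x\to\pm\infty}\frac{\Psi(x)}{|x|^{1/\beta}}
=c_\pm(b):=\frac1\pi\Im\int_0^\infty
\gamma_\pm e^{-\ii tb}\varphi(t)\,t^{1/\beta-1}\,dt.
\]
Each of $c_+$ and $c_-$ is the Fourier transform of a nonzero function on
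the line that decays faster than exponentially. It is therefore real
analytic and not identically zero, and it has countably many zeros. For
every other $b$ we have $\Psi\notin L^2(G)$, because
$E_G|X|^{2/\beta}=\infty$. As $\mathcal D$ is countable, Lemma
\ref{LEM-STEEP} completes the proof.
\end{proof}

\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{PROP-W}]
For $n>N_k$ put $u_n=a_nt$. Then $u_n\le\kappa^{-1/2}\le1$,
$\lambda_n=\kappa u_n^2$ and $\sum_nu_n^2=v$. Let
$\varphi_n(s)=Ee^{\ii sa_nX_n}$, and for $i=0,1,2$ let
\[ \xi_{n,i}=t^i\,\partial_s^i\eta(a_nsX_n)\big|_{s=t}. \]
From $|\eta(y)|\le y^2/2$, $|\eta'(y)|\le|y|$ and $|\eta''(y)|=1$, we get
\[
|\xi_{n,0}|\le u_n^2X_n^2/2,\qquad |\xi_{n,1}|,\,|\xi_{n,2}|\le u_n^2X_n^2.
\]
Since $EX_n=0$, we have $\varphi_n(s)=1+E\eta(a_nsX_n)$. The formulas for
the first two moments of a compound Poisson sum give
$Ef_n^{(i)}(t)=\varphi_n^{(i)}(t)$ and
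\begin{equation}\label{CIJ}
c_n(i,j):=t^{i+j}E\big[f_n^{(i)}(t)\overline{f_n^{(j)}(t)}\big]
=t^{i+j}\varphi_n^{(i)}(t)\overline{\varphi_n^{(j)}(t)}
+\frac{E[\xi_{n,i}\overline{\xi_{n,j}}]}{\kappa u_n^2}.
\end{equation}
By \eqref{SYM} and $EX_n^4\le\kappa$,
\[ 0\le c_n(0,0)\le1-\tfrac23u_n^2+\tfrac14u_n^2\le e^{-u_n^2/3}. \]
For $i=1,2$ we have $|t^i\varphi_n^{(i)}(t)|\le2u_n^2$. Therefore
$|c_n(i,j)|\le5u_n^2$ whenever $(i,j)\ne(0,0)$.

Let $W_M$ be the product in \eqref{WDEF} restricted to $n\le M$, and let
$v_M$ be the corresponding sum of the $u_n^2$. By independence,
$E|W_M(t)|^2\le e^{-v_M/3}$. Consequently
\[
E|W_M(t)-1|^2\le2-2\operatorname{Re}EW_M(t)
\le t^2E(S_M-S_{N_k})^2\le2v.
\]

For $i=1,2$, expand $W_M^{(i)}\overline{W_M^{(i)}}$ by the product rule.
Each term assigns the $2i$ differentiations to indices $n$. After
multiplication by $t^{2i}$, its expectation is a product of factors
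$c_n(\cdot,\cdot)$. Group the terms according to which differentiations
share an index. There are at most $15$ such patterns. A pattern with $r$
distinct indices, where $1\le r\le4$, contributes at most
$(5v_M)^re^{-(v_M-r)/3}$ in absolute value, because each $u_n$ is at most
$1$. Hence
\[ E|t^iW_M^{(i)}(t)|^2\le Cv_M(1+v_M)^3e^{-v_M/3}. \]

Almost surely $W_M=W$ for all large $M$, so Fatou's lemma gives the three
stated bounds. The variables $W_M^{(i)}(t)$ are bounded in $L^2$, and so
their means converge to $EW^{(i)}(t)$. These means are the derivatives at
$t$ of the characteristic function of $S_M-S_{N_k}$. They converge to
$\varphi^{(i)}(t)$ for $i\le2$, because $S_M-S_{N_k}\to R_k$ in $L^2$.
\end{proof}

\end{document}
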